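\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{propo}{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{assum}{Assumption}
\newcommand{\bx}{\mathbf{x}}

\begin{document}

\title{A Short Proof of Safety in Position for Sliding Mode Control of Double Integrator Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gomez and Cruz-Ancona showed that a sliding mode controller built on a safe velocity field keeps an uncertain double integrator within a position constraint. We give a shorter proof that uses no composite barrier function: one integration of the barrier inequality covers the reaching and sliding phases together. We assume a known disturbance bound, a one-sided bound on the input uncertainty, a linear barrier inequality for the velocity field, a bounded barrier gradient, and solutions that stay in the domain of the model. Safety then follows from any position strictly inside the safe set, with the original gain and with a smaller one. A shift of variables gives the adaptive result on an enlarged safe set, for locally bounded disturbances whose bound is known until the gain switches. A scalar example shows that our condition on the initial state is sharp.
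\end{abstract}

\begin{IEEEkeywords}
Sliding mode control, control barrier functions, reaching phase, double integrator systems
\end{IEEEkeywords}

\section{INTRODUCTION}

Sliding Mode Control (SMC) rejects matched perturbations, and Control Barrier Functions (CBFs) enforce state constraints \cite{Ames}. The two were brought together through the safe sliding manifolds of \cite{GCF}. For double integrators with position constraints, Gomez and Cruz-Ancona \cite{GC} take as manifold the graph of a safe velocity field. They prove that the sliding motion is safe, that an explicit gain makes the reaching phase safe, and that an adaptive gain preserves a slightly larger set.

The proof in \cite{GC} follows \cite{Molnar} in joining a Lyapunov function and the CBF into a composite barrier function. This has two costs: (i) the composite function, its weight and the gain must be proposed first and checked afterwards; and (ii) the adaptive case needs a second composite function, a separate argument after the switching time, and a lemma taken from \cite{Obeid,Cruz}.

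The present note proves these results without that construction. The plant is
\begin{equation}\label{sys}
\ddot x=G(\bx)\big((I+\Delta_b(t,\bx))u+\delta(t,\bx)\big),
\end{equation}
with state $\bx=(x,\dot x)\in\mathcal X=\mathcal X_1\times\mathcal X_2\subseteq\mathbb R^{2n}$. The matrix $G$ is invertible and locally Lipschitz on $\mathbb R^{2n}$, while $\Delta_b$ and $\delta$ are measurable in time and continuous in the state. For a $C^1$ function $h$ on $\mathcal X_1$, the constraint is
\[
\mathcal C_1=\{x\in\mathcal X_1:h(x)\ge0\},\qquad \mathcal C=\mathcal C_1\times\mathcal X_2 .
\]

Our argument is that the norm of the sliding variable lies below a straight line, and that $e^{\alpha t}h$ can lose no more than a weighted area under that line, where $\alpha$ is the rate of the CBF. The gain of \cite{GC} makes this area smaller than the initial value of $h$. The tools are known. The estimate for the unit control is classical \cite{Utkin}. Direct integration of the barrier inequality is used for exponentially decaying tracking errors in \cite[Remark~4]{Molnar} and \cite[proof of Theorem~4]{Liu}, which are the closest precedents. Enlarging the safe set to absorb a persistent error is the idea of input-to-state safety \cite{Kolathaya}. What we add is that, with the finite-time bound of SMC, a single integral yields both safety guarantees of \cite{GC}, with a sharp constant.

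Solutions are taken in Filippov's sense \cite{Filippov}. As in \cite{GC}, we take for granted that they exist and do not escape from the domain of the model: the state stays in $\mathcal X$, and on bounded time intervals the position stays in a compact subset of $\mathcal X_1$. That they avoid the pole of the adaptive gain will be proved.

\begin{defi}[\cite{Utkin,GCF,GC}]\label{def}
Let $\mathcal R$ be a nonempty, relatively open part of a manifold in $\mathcal X$. It is a \emph{sliding domain} if, for each $y\in\mathcal R$, solutions from initial states $\bx_0$ near $y$ are in $\mathcal R$ at a time $T(\bx_0)$ that tends to $0$ as $\bx_0\to y$. It is a \emph{safe sliding domain} if these solutions also lie in $\mathcal C$ for all $t\ge T(\bx_0)$.
\end{defi}

Section~\ref{main} contains the proofs, and each result carries the number of its counterpart in \cite{GC}. Read literally, the statements of \cite{GC} include some initial states at which they fail, such as unsafe points of the manifold. We make the necessary restrictions explicit, and the example of Section~\ref{example} shows that they cannot be removed. Section~\ref{end} closes the note. We write $z_+=\max\{z,0\}$ and regard $\nabla h$ as a row vector.

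The hypotheses on the perturbations come from \cite{GC}, whose additional bound on $\|\Delta_b\|$ is not needed.

\begin{assum}\label{A1}
A known function $d$ satisfies $\|\delta(t,\bx)\|\le d(t,\bx)$ for all $(t,\bx)$.
\end{assum}

\begin{assum}\label{A2}
A known $\mu>-1$ satisfies $q^TG\Delta_bG^{-1}q\ge\mu$ for all $(t,\bx)$ and all unit vectors $q$.
\end{assum}

\section{Robust safety in position}\label{main}

Fix a $C^1$ velocity field $v:\mathcal X_1\to\mathbb R^n$ and put
\[
\sigma(\bx)=\dot x-v(x),\qquad \mathcal S=\{\bx\in\mathcal X:\sigma(\bx)=0\}.
\]
This is the manifold of \cite{GC}; an earlier version, built from potential fields, appears in \cite{Guldner}. Along a solution we write $r(t)=\|\sigma(\bx(t))\|$ and $r_0=r(0)$.

Safety of the reaching phase rests on the following property of $v$, which the proofs in \cite{GC} also use.

\begin{assum}\label{A3}
There are $\alpha,\eta>0$ and a relatively open set $\mathcal D\subseteq\mathcal X_1$ containing $\mathcal C_1$ on which
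\[
\nabla h(x)v(x)\ge-\alpha h(x),\qquad \|\nabla h(x)\|\le\eta .
\]
\end{assum}

Subsection~\ref{smc} treats the first-order controller, and Subsection~\ref{adaptive} reduces the adaptive controller to the same computation.

\subsection{First-order sliding mode control}\label{smc}

For $\kappa>0$, the controller of \cite{GC} is
\begin{equation}\label{control}
u=-k\,G^{-1}\frac{\sigma}{\|\sigma\|},
\end{equation}
with
\begin{equation}\label{gain}
k=\frac{\kappa+\|G\|d+\|\dot v\|}{1+\mu},\qquad \dot v=\frac{\partial v}{\partial x}\dot x .
\end{equation}

\begin{theo}\label{T1}
Under Assumptions~\ref{A1} and~\ref{A2}, every solution of \eqref{sys}--\eqref{gain} satisfies
\begin{equation}\label{line}
r(t)\le(r_0-\kappa t)_+ ,
\end{equation}
and so lies on $\mathcal S$ from time $T=r_0/\kappa$ on. Suppose also that $\mathcal C_1$ is forward invariant for $\dot x=v(x)$. Then a solution that is in $\mathcal C$ at some time $t\ge T$ remains there, and $\mathcal R=\{\bx\in\mathcal S:h(x)>0\}$, if nonempty, is a safe sliding domain with $T(\bx_0)=T$.
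\end{theo}

\textit{Proof.}
Put $w=G\delta-\dot v$ and $q=\sigma/r$. For any gain $k\ge0$ in \eqref{control}, almost everywhere on $\{r>0\}$,
\begin{equation}\label{rdot}
\begin{split}
\dot r=q^T\dot\sigma&=-k\,(1+q^TG\Delta_bG^{-1}q)+q^Tw\\
&\le-(1+\mu)k+\|w\|.
\end{split}
\end{equation}
With \eqref{gain} this is at most $-\kappa$.\footnote{Off $\mathcal S$, only $k$ can be discontinuous in the state. Filippov's regularization preserves the bound $(1+\mu)k\ge\kappa+\|w\|$, whose right side is continuous in the state.} So $r$ decreases at rate at least $\kappa$ while positive and cannot leave zero, which is \eqref{line}. For $t\ge T$ we have $\dot x=v(x)$, so the invariance of $\mathcal C_1$ applies. Finally, let $\bx_0\to y\in\mathcal R$. Then $T\to0$, and the speed $\|\dot x\|\le\|v(x)\|+r_0$ is bounded near $y$. Hence $x(T)$ tends to the position of $y$, and $\bx(T)\in\mathcal R$ for $\bx_0$ near $y$. \IEEEQEDclosed

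The proof applies equally to the larger time $\sqrt2\,r_0/\kappa$ stated in \cite{GC}. To handle the reaching phase, we introduce the weighted area under the line \eqref{line}. For $\ell\ge0$ and $a=\alpha\ell/\kappa$, it is
\begin{equation}\label{L}
L(\ell)=\eta\int_0^\infty e^{\alpha t}(\ell-\kappa t)_+\,dt
=\frac{\eta\kappa}{\alpha^2}\,(e^a-1-a).
\end{equation}

\begin{propo}\label{P1}
Under Assumptions~\ref{A1}--\ref{A3}, if $h(x_0)\ge L(r_0)$, then every solution of \eqref{sys}--\eqref{gain} satisfies
\begin{equation}\label{margin}
e^{\alpha t}h(x(t))\ge h(x_0)-L(r_0)\ge0\qquad\forall t\ge0 .
\end{equation}
\end{propo}

\textit{Proof.}
Since $\dot x=v+\sigma$, while $x\in\mathcal D$ we have
\begin{equation}\label{hdot}
\frac{d}{dt}\big(e^{\alpha t}h\big)
=e^{\alpha t}(\nabla h\,v+\alpha h+\nabla h\,\sigma)\ge-\eta e^{\alpha t}r .
\end{equation}
Insert \eqref{line} and integrate. This gives \eqref{margin} up to and including the first time at which $x\notin\mathcal D$. There is no such time, because \eqref{margin} places $x$ in $\mathcal C_1\subseteq\mathcal D$. \IEEEQEDclosed

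\begin{cor}\label{C1}
Let Assumptions~\ref{A1}--\ref{A3} hold and $h(x_0)>0$. If $\kappa>0$ satisfies
\begin{equation}\label{new}
\kappa\ge\frac{\alpha r_0}{3}+\frac{\eta r_0^2}{2h(x_0)},
\end{equation}
then $L(r_0)\le h(x_0)$, and every solution of \eqref{sys}--\eqref{gain} from $\bx_0$ stays in $\mathcal C$ for all $t\ge0$. This includes the gain of \cite{GC},
\begin{equation}\label{old}
\kappa=\frac{\alpha r_0}{2}+\frac{\eta(r_0^2+\beta)}{2h(x_0)},\qquad\beta>0 .
\end{equation}
\end{cor}

\textit{Proof.}
By \eqref{new}, $a=\alpha r_0/\kappa<3$. Since $(j+2)!\ge2\cdot3^j$, comparison with a geometric series gives the familiar bound $e^a-1-a\le a^2/(2(1-a/3))$. Hence
\[
L(r_0)\le\frac{\eta r_0^2}{2(\kappa-\alpha r_0/3)}\le h(x_0),
\]
and Proposition~\ref{P1} applies. \IEEEQEDclosed

Two remarks relate these statements to \cite{GC}. The first concerns initial states. Theorem~1 there calls all of $\mathcal S$ a safe sliding domain. This must be read as in Theorem~\ref{T1}, since $\mathcal S$ may contain points with $h<0$. Likewise, $h(x_0)>0$ is implicit in \eqref{old}, which is undefined when $h(x_0)=0$. No control can keep safe a boundary point whose velocity points outward.

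The second concerns the particular field proposed in \cite{GC}. On a set $\mathcal D$ where $\nabla h\ne0$, it smooths the usual CBF filter of a desired velocity $v_{\rm des}$:
\[
v=v_{\rm des}-\nu_s(z)\frac{\nabla h^T}{\|\nabla h\|^2},\qquad z=\nabla h\,v_{\rm des}+\alpha h .
\]
Here $\nu_s(z)$ is $0$ for $z\ge0$, is $z$ for $z\le-s$, and is $\frac z2(1-\cos\frac{\pi z}{s})$ in between. Thus $\nabla h\,v+\alpha h=z-\nu_s(z)$, which lies in $(-s,0)$ when $-s<z<0$. The barrier inequality therefore holds only up to an error $s$. Using $\nu_s(z-s)$ in place of $\nu_s(z)$ makes it exact.

The unmodified field is covered too, under the hypothesis of \cite{GC} that $s$ is small and $\mathcal C_1$ is invariant for $v$. On $[0,T]$, the error lowers the bound \eqref{margin} by at most $s(e^{\alpha T}-1)/\alpha$, which tends to $0$ with $s$. With the gain \eqref{old}, the margin $h(x_0)-L(r_0)$ has a positive limit as $s\to0$, because \eqref{new} holds strictly in the limit. So for $s$ small enough, depending on $\bx_0$, the solution is safe on $[0,T]$, and Theorem~\ref{T1} keeps it safe afterwards.

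\subsection{Adaptive gain}\label{adaptive}

Fix $\varepsilon,\gamma>0$ and let $\mathcal C_\gamma=\{x\in\mathcal X_1:h(x)+\gamma\ge0\}$. Let $\tau\ge0$ be the first time at which $r\le\varepsilon/2$. The adaptive controller of \cite{GC} is \eqref{control}, with the gain \eqref{gain} until time $\tau$ and the gain
\[
k_b(r)=\frac{r}{\varepsilon-r}
\]
of \cite{Obeid} afterwards.\footnote{The minus sign of \eqref{control} is missing from \cite[eq.~(14)]{GC}. The proof given there requires it.} Assumption~\ref{A1} is replaced by the following.

\begin{assum}\label{A4}
The bound $\|\delta\|\le d$ holds for $t\le\tau$, and $\delta$ is bounded on bounded sets, by constants that need not be known.
\end{assum}

The first part is the overestimate of $\delta$ required in \cite{GC}. The second is a local form of the boundedness hypothesis of \cite{Obeid}, on which the lemma quoted in \cite{GC} relies.\footnote{It cannot simply be dropped. For $n=1$, $G=1$, $\Delta_b=0$ and $v=0$, an integrable $\delta(t)$ produces the motion $\sigma=\varepsilon-\sqrt{t_1-t}$, which reaches the pole of $k_b$.} That lemma follows directly from \eqref{rdot}.

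\begin{lem}\label{L1}
Under Assumptions~\ref{A2} and~\ref{A4}, the adaptive controller gives $r(t)<\varepsilon$ for all $t\ge\tau$.
\end{lem}

\textit{Proof.}
Let $[\tau,t_1)$ be a bounded interval on which $r<\varepsilon$. There $x$ stays in a compact set and $\dot x=v+\sigma$ is bounded, so $\|w\|\le W$ for some $W$. Choose $c\in[\varepsilon/2,\varepsilon)$ with $(1+\mu)k_b(c)\ge W$. By \eqref{rdot}, $\dot r\le0$ almost everywhere on $\{r>c\}$, so $r\le c$ on the whole interval. Thus $r$ cannot approach $\varepsilon$ in finite time. \IEEEQEDclosed

\begin{theo}\label{T2}
Let Assumptions~\ref{A2}--\ref{A4} hold with $\mathcal C_\gamma\subseteq\mathcal D$. Let $\varepsilon\le\alpha\gamma/\eta$ and $\ell=(r_0-\varepsilon)_+$. If
\begin{equation}\label{cond}
h(x_0)+\gamma\ge L(\ell),
\end{equation}
then the adaptive controller keeps $x(t)$ in $\mathcal C_\gamma$ for all $t\ge0$. Condition \eqref{cond} holds whenever $h(x_0)>0$ and $\kappa$ satisfies \eqref{new} or \eqref{old}. It also holds, for any $\kappa>0$, whenever $x_0\in\mathcal C_\gamma$ and $r_0\le\varepsilon$.
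\end{theo}

\textit{Proof.}
By \eqref{line} before $\tau$ and Lemma~\ref{L1} after it,
\[
r(t)-\varepsilon\le(\ell-\kappa t)_+\qquad\forall t\ge0 .
\]
By \eqref{hdot} and $\alpha\gamma\ge\eta\varepsilon$, while $x\in\mathcal D$,
\[
\frac{d}{dt}\big(e^{\alpha t}(h+\gamma)\big)\ge-\eta e^{\alpha t}(r-\varepsilon).
\]
These are \eqref{line} and \eqref{hdot} with $h+\gamma$, $r-\varepsilon$, $\ell$ in place of $h$, $r$, $r_0$. The integration in Proposition~\ref{P1} therefore gives $e^{\alpha t}(h+\gamma)\ge h(x_0)+\gamma-L(\ell)\ge0$ for all $t\ge0$. The two special cases follow from $L(\ell)\le L(r_0)\le h(x_0)$ and from $L(0)=0$, respectively. \IEEEQEDclosed

For $-\gamma<h(x_0)\le0$, formula \eqref{old} is undefined or has a negative second term. One can then secure \eqref{cond} by using \eqref{new} with $h(x_0)+\gamma$ and $\ell$ in place of $h(x_0)$ and $r_0$. For the unmodified smoothed field of Subsection~\ref{smc}, which satisfies Assumption~\ref{A3} only up to the error $s$, the same proof works when $\eta\varepsilon+s\le\alpha\gamma$. We make no claim for that field at the endpoint $\eta\varepsilon=\alpha\gamma$.

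\section{A scalar example}\label{example}

Take $\ddot x=u$ with $\mathcal X=\mathbb R^2$, $d=\mu=0$, $h(x)=x$, $v(x)=-\alpha x$ and $\eta=1$. Then $\sigma=\dot x+\alpha x$, and \eqref{gain} reads $k=\kappa+\alpha|\dot x|$.

\paragraph{Sharpness}
Let $\varepsilon=\alpha\gamma$, where $\varepsilon=\gamma=0$ stands for the first-order controller. Start with $\sigma(\bx_0)=-(\varepsilon+\ell)$, $\ell>0$. The variable $p=x+\gamma$ obeys $\dot p+\alpha p=\sigma+\varepsilon$. Suppose that the solution is safe, that is, $p\ge0$ at all times. While $\sigma<-\varepsilon$ we have $\dot x=\dot p<0$, and so $\dot\sigma=\kappa+\alpha|\dot x|+\alpha\dot x=\kappa$. Therefore $\sigma+\varepsilon=-(\ell-\kappa t)$ on $[0,\ell/\kappa]$, and
\[
0\le e^{\alpha\ell/\kappa}\,p(\ell/\kappa)=h(x_0)+\gamma-L(\ell).
\]
For these initial states, the conditions of Proposition~\ref{P1} and Theorem~\ref{T2} are thus necessary as well as sufficient.

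The set $\mathcal R$ of Theorem~\ref{T1} cannot be enlarged here either. Points of $\mathcal S$ with $x<0$ are unsafe. From $\bx_0=(0,-\ell)$, which can be arbitrarily close to the origin, the first-order controller keeps $\sigma\le0$, and $x(t)<0$ for all $t>0$.

\paragraph{Size of the gain}
For the first-order controller with $\alpha=1$ and $\bx_0=(1,-2)$, we have $r_0=1$. Formula \eqref{old} gives $\kappa=1+\beta/2$, whereas \eqref{new} allows $\kappa=5/6$. The least safe gain solves $\kappa(e^{1/\kappa}-1)=2$ and is about $0.796$.

\section{Conclusion}\label{end}

The safety guarantees of \cite{GC} follow from two scalar inequalities, \eqref{rdot} for the sliding variable and \eqref{hdot} for the constraint. Integrating the second against the bound supplied by the first replaces both composite barrier functions, and the adaptive case differs only by a shift. Under the stated assumptions, the same integral gives a smaller explicit gain and a condition on the initial state that cannot be weakened in general.

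\end{document}
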